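# The stochastic EM algorithm: An elementary proof of asymptotic normality under tightness

Claude

*Autonomous unpublished manuscript*

The stochastic EM algorithm estimates a parameter from incomplete data by alternately simulating what is missing and maximizing the completed likelihood. Its iterates form a Markov chain. Nielsen (2000) proved that, under regularity assumptions, a draw from the stationary distribution of this chain is an asymptotically normal estimator, provided that its rescaled deviation from the maximum likelihood estimator is tight given the data.

We give a short, self-contained proof of this theorem under the same assumptions. The characteristic function of one iteration is computed directly from a product, and stationarity turns it into a recursion that forces the normal limit. The proof does not invoke local asymptotic normality, Le Cam's lemmas or limit theory for Markov chains. The only result on weak convergence that it quotes is Lévy's continuity theorem.

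*Keywords:* characteristic function; incomplete data; stationary distribution; stochastic EM algorithm

## 1. Introduction

When data are incomplete, the likelihood is often much harder to maximize than it would have been with complete data. The EM algorithm (Dempster *et al.* 1977) returns to the easier problem through a conditional expectation. If that expectation is also out of reach, it can be replaced by a single simulation. This gives the stochastic EM (StEM) algorithm of Celeux and Diebolt (1985), and raises the question of how much precision the simulation costs.

Celeux and Diebolt (1993) answered this question for mixing proportions, and Chan and Ledolter (1995) argued heuristically for a normal limit. Wang and Robins (1998) studied the algorithm through the large-sample theory of multiple imputation. The general result considered here is Theorem 2 of Nielsen (2000), which identifies the limiting distribution under regularity and tightness assumptions. Later methods, such as those of Zhang *et al.* (2020) and Kim (2026), rely on his results. Kamatani (2014) treats the related data augmentation sampler, whose stationary distribution is known to be the posterior.

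We know of no proof other than Nielsen's under his assumptions. He expands a log-likelihood ratio, applies Le Cam's third lemma to obtain a limiting Gaussian autoregression, and then shows that stationary distributions converge along with transition kernels. We keep his plan of analysing one iteration by a change of measure, but shorten both halves of the argument. First, we do not take the logarithm of the likelihood ratio, since as a product it can be integrated factor by factor. Second, we do not construct a limiting chain. If $\Delta(t)$ is the asymptotic error in the characteristic function and $F$ is the fraction of missing information, then stationarity and tightness give

$$\Delta(t)\le\Delta(Ft)\le\Delta(F^2t)\le\cdots\to0 .$$

The individual devices are not new. The product comparison is the one in the textbook proof of Lindeberg's theorem (Billingsley 1995, Section 27). Square roots of likelihood ratios are used as in Le Cam (1970). A truncated second moment is a standard way to control a change of measure, and the conditions under which we use it are akin to those of Oosterhoff and van Zwet (1979). Characteristic functions have been applied to the stationary distributions of other algorithms, for instance by Chen *et al.* (2021).

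### 1.1. The StEM algorithm

The complete data $X_1,\dots,X_n$ are independent copies of a random variable $X$ with density $f_\theta$. We observe only $Y_1,\dots,Y_n$, the corresponding copies of a function $Y$ of $X$. Given the observed values $y_1,\dots,y_n$, the algorithm moves from $\tilde\theta_n(k)$ to $\tilde\theta_n(k+1)$ in two steps.

*StE-step.* Draw $\tilde X_j\sim\mathscr L_{\tilde\theta_n(k)}(X\mid Y=y_j)$ independently for $j=1,\dots,n$.

*M-step.* Take $\tilde\theta_n(k+1)$ to be the maximum likelihood estimator (MLE) computed from $\tilde X_1,\dots,\tilde X_n$.

We write $\tilde\theta_n$ for a random variable whose distribution, given the observations, is stationary for this Markov chain. As in Nielsen's theorem, its existence is part of the hypothesis.

### 1.2. Outline of paper

Section 2 contains an estimate for products, followed by the notation and assumptions. In Section 3 the estimate is applied to one iteration (Lemma 1) and the limiting distribution is deduced (Theorem 1). Section 4 compares the argument with the original one and comments on the assumptions.

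## 2. Preliminaries

We use Lévy's continuity theorem in the following form: probability distributions on $\mathbb R^d$ converge weakly to a given probability distribution if their characteristic functions converge pointwise to its characteristic function. We also use the Taylor bound

$$\Big|e^{ix}-\sum_{k=0}^{p}\frac{(ix)^k}{k!}\Big|\le\min\Big(\frac{|x|^{p+1}}{(p+1)!},\ \frac{2|x|^{p}}{p!}\Big),\qquad x\in\mathbb R. \tag{1}$$

Both are in Billingsley (1995, Sections 26 and 29). Unmarked sums and products run over $j=1,\dots,n$, and $g(x)=\min(x^2,|x|^3)$.

### 2.1. Characteristic functions under a change of measure

For each $n$, let $(\xi_j,\delta_j)$, $j=1,\dots,n$, be independent pairs of real random variables, whose dependence on $n$ is not displayed. Suppose that $\mathrm E\xi_j=0$ and $\mathrm E(1+\delta_j)^2=1$, and put

$$\ell_j=(1+\delta_j)^2,\qquad L_n=\prod\ell_j,\qquad S_n=\sum\xi_j,\qquad r_j=\max(|\xi_j|,|\delta_j|).$$

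**Proposition 1.** *Suppose that*

$$\sum \mathrm E r_j^2=O(1)\qquad\text{and}\qquad\sum \mathrm E g(r_j)\to0. \tag{2}$$

*If $T_n$ is real and $T_n-S_n\to0$ in probability, then*

$$\mathrm E\big(L_ne^{iT_n}\big)=\exp\Big(2i\sum \mathrm E\delta_j\xi_j-\tfrac12\sum \mathrm E\xi_j^2\Big)+o(1). \tag{3}$$

**Proof.** Put $a_j=\mathrm E(2i\delta_j\xi_j-\xi_j^2/2)$. We have $\ell_je^{i\xi_j}=\ell_j+i\xi_j+2i\delta_j\xi_j-\xi_j^2/2+R_j$, where

$$R_j=\big(e^{i\xi_j}-1-i\xi_j+\xi_j^2/2\big)+2\delta_j\big(e^{i\xi_j}-1-i\xi_j\big)+\delta_j^2\big(e^{i\xi_j}-1\big).$$

By (1), the three terms have moduli at most $g(r_j)$, $4g(r_j)$ and $2g(r_j)$. Hence

$$|\mathrm E(\ell_je^{i\xi_j})-1-a_j|\le7\,\mathrm Eg(r_j).$$

Since $\operatorname{Re}a_j\le0$, we also have

$$|e^{a_j}-1-a_j|\le\tfrac12|a_j|^2\le4(\mathrm Er_j^2)^2\le4(1+\mathrm Er_j^2)\,\mathrm Eg(r_j).$$

The last step is the Cauchy–Schwarz inequality together with $x^4\le(1+x^2)g(x)$. The numbers $\mathrm E(\ell_je^{i\xi_j})$ and $e^{a_j}$ lie in the closed unit disc. Exchanging one factor at a time therefore gives

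$$\Big|\prod \mathrm E(\ell_je^{i\xi_j})-\prod e^{a_j}\Big|\le\sum\big|\mathrm E(\ell_je^{i\xi_j})-e^{a_j}\big|\to0 .$$

By independence, this is (3) with $S_n$ in place of $T_n$.

To pass to $T_n$, let $B=\{\max_j|\delta_j|\le1\}$. Then

$$\mathrm E(L_n1_{B^c})\le\sum \mathrm E\big(\ell_j1_{\{|\delta_j|>1\}}\big)\le4\sum \mathrm Eg(r_j)\to0 .$$

If $|\delta_j|\le1$, then $\ell_j^2=2\ell_j-1+(\ell_j-1)^2\le2\ell_j-1+9\delta_j^2$. The last expression has mean $1+9\mathrm E\delta_j^2$ and is positive when $|\delta_j|>1$. Thus

$$\mathrm E(L_n^21_B)\le\prod(1+9\mathrm E\delta_j^2)\le\exp\Big(9\sum\mathrm Er_j^2\Big)=O(1).$$

By the Cauchy–Schwarz inequality and bounded convergence,

$$\mathrm E\big(L_n|e^{iT_n}-e^{iS_n}|\big)\le2\,\mathrm E(L_n1_{B^c})+\big\{\mathrm E(L_n^21_B)\,\mathrm E|e^{iT_n}-e^{iS_n}|^2\big\}^{1/2}\to0.\qquad\square$$

### 2.2. Notation

The setting is that of Nielsen (2000, Section 2.2). The parameter set $\Theta\subseteq\mathbb R^d$ is open and $\theta_0$ is the true value. Given $Y=y$, the variable $X$ has density $k_\theta(\cdot\mid y)$ with respect to a measure $\nu_y$.

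The complete, observed and conditional scores satisfy $s_x(\theta)=s_y(\theta)+s_{x|y}(\theta)$, and the last of these has conditional mean zero. The corresponding information matrices are $V(\theta)$, $I(\theta)$ and $I_y(\theta)$. A bare $I$ is the identity matrix. We abbreviate

$$V=V(\theta_0),\qquad J=\mathrm E_{\theta_0}I_Y(\theta_0),\qquad F=JV^{-1},\qquad W=V^{-1}JV^{-1},$$

so that $I(\theta_0)=V-J$ and $F$ is the expected fraction of missing information. We also put $J_n(\theta)=n^{-1}\sum I_{y_j}(\theta)$.

With the observations held fixed, $\tilde P_\theta$ and $\tilde{\mathrm E}_\theta$ refer to one StE-step carried out at $\theta$. The result $\tilde\theta_n(1)$ of the ensuing M-step is a measurable function of $(\tilde X_1,\dots,\tilde X_n)$.

### 2.3. Assumptions

All the assumptions come from Nielsen (2000, Section 2.3).

For the *observed data*, $I(\theta_0)$ is non-singular. There is an MLE $\hat\theta_n$ that satisfies $\sum s_{y_j}(\hat\theta_n)=0$ and converges almost surely to $\theta_0$, and

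$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{\mathscr D}N(0,I(\theta_0)^{-1}).$$

For the *complete data*, the MLE exists with probability one for large $n$. For almost every $y$-sequence,

$$\sqrt n(\tilde\theta_n(1)-\hat\theta_n)=V^{-1}\frac1{\sqrt n}\sum s_{\tilde X_j}(\hat\theta_n)+o_{\tilde P_{\hat\theta_n}}(1). \tag{4}$$

For the *missing data*, the distributions $k_\theta(\cdot\mid y)\,\nu_y$, $\theta\in\Theta$, are mutually equivalent for each $y$. The map $\theta\mapsto k^{1/2}_\theta(\cdot\mid y)$ is continuously differentiable into $L^2(\nu_y)$, with derivative

$$\dot k_\theta^{1/2}(x\mid y)=\tfrac12s_{x|y}(\theta)\,k_\theta^{1/2}(x\mid y).$$

This differentiability is part of regularity in the sense of Bickel *et al.* (1993, Section 2.1). Finally, for almost every $y$-sequence, the following hold for all compact $C\subseteq\Theta$, all $h\in\mathbb R^d$ and all $\varepsilon>0$.

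**Assumption U.** $\displaystyle\sup_{\theta\in C}|J_n(\theta)-\mathrm E_{\theta_0}I_Y(\theta)|\to0.$

**Assumption D.** $\displaystyle\sup_{\theta\in C}\ \sup_{0\le u\le1/\sqrt n}\ \frac1n\sum\int\big(h^{\mathrm T}\dot k^{1/2}_{\theta+uh}(x\mid y_j)-h^{\mathrm T}\dot k^{1/2}_{\theta}(x\mid y_j)\big)^2\,\mathrm d\nu_{y_j}(x)\to0.$

**Assumption L.** $\displaystyle\sup_{\theta\in C}\frac1n\sum\tilde{\mathrm E}_\theta\Big[(h^{\mathrm T}s_{\tilde X_j|y_j}(\theta))^2\,1_{\{|h^{\mathrm T}s_{\tilde X_j|y_j}(\theta)|\ge\varepsilon\sqrt n\}}\Big]\to0.$

**Remark.** Nielsen assumes the expansion (4) along all sequences $\theta_0+O(n^{-1/2})$, and he counts $\hat\theta_n$ among them; see his equations (5) and (18). We assume only this instance, which is also the only one his proof uses. The threshold in his Assumption L reads $\varepsilon/\sqrt n$. The Lindeberg threshold $\varepsilon\sqrt n$ is evidently intended, and it gives the weaker assumption.

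## 3. Asymptotic results for the stochastic EM algorithm

We first determine what one iteration does to a complex exponential (Section 3.1), and then integrate the result against the stationary distribution (Section 3.2).

### 3.1. One iteration

For $h,t\in\mathbb R^d$ with $\hat\theta_n+h/\sqrt n\in\Theta$, define

$$\chi_n(h,t)=\tilde{\mathrm E}_{\hat\theta_n+h/\sqrt n}\exp\big(it^{\mathrm T}\sqrt n(\tilde\theta_n(1)-\hat\theta_n)\big).$$

The next statement is Nielsen's Lemma 3 expressed through characteristic functions. We derive it directly from the assumptions.

**Lemma 1.** *Under the assumptions of Section 2.3, for almost every $y$-sequence and every $t$,*

$$\chi_n(h,t)\to\exp\big(ih^{\mathrm T}Ft-\tfrac12t^{\mathrm T}Wt\big) \tag{5}$$

*uniformly for $h$ in bounded sets.*

**Proof.** Fix a $y$-sequence for which the almost sure assumptions hold. By compactness, it suffices to show that $\chi_n(h_n,t)$ tends to the right-hand side of (5) whenever $h_n\to h$. Put $\theta_n=\hat\theta_n+h_n/\sqrt n$.

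Let $C\subseteq\Theta$ be a closed ball centred at $\theta_0$. For large $n$ it contains all the parameter values used below. The functions $J_n$ are continuous and, by Assumption U, converge uniformly on $C$. They are therefore uniformly bounded on $C$, and $J_n(\hat\theta_n)\to J$.

We apply Proposition 1 under $\tilde P_{\hat\theta_n}$, writing $\mathrm E$ for the expectation. With $\sigma_j=n^{-1/2}s_{\tilde X_j|y_j}(\hat\theta_n)$, take

$$\xi_j=t^{\mathrm T}V^{-1}\sigma_j,\qquad 1+\delta_j=\frac{k^{1/2}_{\theta_n}(\tilde X_j\mid y_j)}{k^{1/2}_{\hat\theta_n}(\tilde X_j\mid y_j)},\qquad T_n=t^{\mathrm T}\sqrt n(\tilde\theta_n(1)-\hat\theta_n).$$

Then $\mathrm E\xi_j=0$. Mutual equivalence gives $\mathrm E(1+\delta_j)^2=1$ and $\chi_n(h_n,t)=\mathrm E(L_ne^{iT_n})$. Since $\sum s_{y_j}(\hat\theta_n)=0$, the expansion (4) shows that $T_n-S_n\to0$ in probability.

Next we compare $\delta_j$ with its linearization $\eta_j=h^{\mathrm T}\sigma_j/2$, and claim that

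$$\sum \mathrm E(\delta_j-\eta_j)^2\to0. \tag{6}$$

Regard $q(\theta)=(k_\theta^{1/2}(\cdot\mid y_j))_{j\le n}$ as an element of $\bigoplus_jL^2(\nu_{y_j})$. Its derivative satisfies $\|v^{\mathrm T}\dot q(\theta)\|^2=\frac n4v^{\mathrm T}J_n(\theta)v$ for $v\in\mathbb R^d$. The square root of the sum in (6) is $\|q(\theta_n)-q(\hat\theta_n)-n^{-1/2}h^{\mathrm T}\dot q(\hat\theta_n)\|$, which is at most

$$\big\|q(\theta_n)-q(\hat\theta_n+h/\sqrt n)\big\|+\int_0^{1/\sqrt n}\big\|h^{\mathrm T}\dot q(\hat\theta_n+uh)-h^{\mathrm T}\dot q(\hat\theta_n)\big\|\,\mathrm du .$$

The first term is $O(|h_n-h|)$ by the bound on $J_n$. The second tends to zero by Assumption D. This proves (6).

We have $\sum \mathrm E\sigma_j\sigma_j^{\mathrm T}=J_n(\hat\theta_n)\to J$. Together with (6) and the Cauchy–Schwarz inequality, this yields

$$\sum \mathrm Er_j^2=O(1),\qquad2\sum \mathrm E\delta_j\xi_j\to h^{\mathrm T}Ft,\qquad\sum \mathrm E\xi_j^2\to t^{\mathrm T}Wt. \tag{7}$$

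It remains to check the second condition in (2). Since $r_j\le2\max(|\xi_j|,|\eta_j|,|\delta_j-\eta_j|)$,

$$g(r_j)\le8\big\{g(\xi_j)+g(\eta_j)+(\delta_j-\eta_j)^2\big\}.$$

For every $\varepsilon>0$ we have $g(x)\le\varepsilon x^2+x^21_{\{|x|\ge\varepsilon\}}$, so Assumption L gives $\sum \mathrm Eg(\xi_j)\to0$ and $\sum \mathrm Eg(\eta_j)\to0$. In view of (6), condition (2) holds. Inserting (7) into (3) completes the proof. $\square$

### 3.2. Asymptotic normality

**Theorem 1** (Nielsen 2000, Theorem 2). *Let the assumptions of Section 2.3 hold. Suppose that, for almost every $y$-sequence, the conditional distributions of $\sqrt n(\tilde\theta_n-\hat\theta_n)$ form a tight sequence. Then:*

*(i) conditionally on almost every $y$-sequence,*

$$\sqrt n(\tilde\theta_n-\hat\theta_n)\xrightarrow{\mathscr D}N\big(0,\ I(\theta_0)^{-1}[I-(I+F)^{-1}]\big);$$

*(ii) unconditionally,*

$$\sqrt n(\tilde\theta_n-\theta_0)\xrightarrow{\mathscr D}N\big(0,\ I(\theta_0)^{-1}[2I-(I+F)^{-1}]\big).$$

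**Proof.** The matrix $F$ is similar to $V^{-1/2}JV^{-1/2}$, whose eigenvalues lie in $[0,1)$ because $V-J$ is positive definite. Hence $F^k\to0$.

Let $\Sigma$ be the matrix in (i). Since $V\pm J=(I\pm F)V$,

$$\Sigma=V^{-1}F(I-F^2)^{-1}=\tfrac12\big\{(V-J)^{-1}-(V+J)^{-1}\big\},$$

so $\Sigma$ is a covariance matrix. From $F^{\mathrm T}V^{-1}=V^{-1}F=W$ we get $\Sigma-F^{\mathrm T}\Sigma F=\Sigma(I-F^2)=W$. Thus $\varphi(t)=\exp(-t^{\mathrm T}\Sigma t/2)$ satisfies

$$\varphi(t)=e^{-t^{\mathrm T}Wt/2}\,\varphi(Ft). \tag{8}$$

Fix a $y$-sequence for which tightness and Lemma 1 hold. Let $\pi_n$ be the conditional distribution of $\sqrt n(\tilde\theta_n-\hat\theta_n)$, and let $\varphi_n$ be its characteristic function. Then

$$\varphi_n(t)=\int\chi_n(h,t)\,\pi_n(\mathrm dh)=e^{-t^{\mathrm T}Wt/2}\,\varphi_n(Ft)+o(1). \tag{9}$$

The first equality is stationarity. For the second, apply Lemma 1 on $\{|h|\le K\}$. The complement contributes an error of at most $2\pi_n(|h|>K)$, which by tightness is uniformly small for large $K$.

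Put $\Delta(t)=\limsup_n|\varphi_n(t)-\varphi(t)|$. Subtracting (8) from (9) and iterating gives

$$\Delta(t)\le\Delta(Ft)\le\dots\le\Delta(F^kt)\qquad\text{for all }k. \tag{10}$$

Since $|\varphi_n(v)-1|\le K|v|+2\pi_n(|h|>K)$, tightness shows that $\Delta(v)\to0$ as $v\to0$. Letting $k\to\infty$ in (10) gives $\Delta(t)=0$, and (i) follows from the continuity theorem.

For (ii), let $U_n=\sqrt n(\hat\theta_n-\theta_0)$. Conditioning on the observations and using bounded convergence, we obtain

$$\mathrm Ee^{it^{\mathrm T}\sqrt n(\tilde\theta_n-\theta_0)}=\mathrm E\big(e^{it^{\mathrm T}U_n}\varphi_n(t)\big)=\varphi(t)\,\mathrm Ee^{it^{\mathrm T}U_n}+o(1)\to\exp\big(-\tfrac12t^{\mathrm T}\{\Sigma+I(\theta_0)^{-1}\}t\big).$$

The matrix $\Sigma+I(\theta_0)^{-1}$ is the one in (ii). $\square$

## 4. Concluding remarks

### 4.1. Comparison

The proof in Nielsen (2000) rests on five results:

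1. A uniform local asymptotic normality expansion, with a central limit theorem for the scores (his (9)–(11)). It is obtained by an extension, not written out, of Theorem II.6.2 of Ibragimov and Has'minskii (1981).
2. Le Cam's third lemma.
3. Convergence of stationary distributions under continuous convergence of kernels (his Proposition 1 and Corollary 1), proved with Prohorov's theorem.
4. The uniqueness and series representation of the stationary distribution of a Gaussian autoregression.
5. A lemma of Schenker and Welsh (1988) that combines conditional and marginal limits.

None of them is invoked above. The first two account for most of the original argument once their proofs are included, and they are replaced by Proposition 1 and the estimate (6). Proposition 1 could be deduced from Le Cam's theory, so the gain lies in its direct proof. The third and fourth are replaced by the inequality (10), and the fifth by the last display of Section 3.

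### 4.2. Relaxing the assumptions

The proof does not use ergodicity of the chain or uniqueness of its stationary distribution. Any choice of stationary distributions that meets the tightness hypothesis has the stated limit. Non-singularity of $J$, which Nielsen assumes, is not needed either. As in his proof, no moments of $\tilde\theta_n$ and no derivatives of the observed data score are required.

Tightness remains a hypothesis, as it is in the original theorem. It enters in (9) and in the continuity of $\Delta$ at the origin. Sufficient conditions for it are given by Nielsen (2000, Proposition 3).
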